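# Stronger Linear-Time Upper Bounds for the Knapsack Problem with Setups

Claude

*Autonomous unpublished manuscript*

**Abstract**

Furini, Monaci and Traversi proved that the natural linear programming relaxation of the knapsack problem with setups can be solved in $O(n)$ time, where $n$ is the number of items. We obtain the same running time with any fixed number of capacity constraints and any fixed number of side constraints per class, provided that the side constraints have bounded integer coefficients. With a single capacity constraint, each class may also have arbitrary lower and upper bounds on its weight. For arbitrary side coefficients we need $O(n\log\log n)$ time, which improves the $n\log^{O(1)}n$ bound known for block-structured linear programs of this form. Finally, for every fixed $\varepsilon>0$, we compute in $O(n)$ time an upper bound that does not exceed the integer optimum for a capacity $1+\varepsilon$ times larger. All algorithms are deterministic, and time is measured in arithmetic operations and comparisons.

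*Keywords:* Knapsack Problems, Relaxations, Linear-Time Algorithms, Block-Structured Linear Programs, Parametric Search.

## 1. Introduction

An instance of the *Knapsack Problem* (KP) consists of a capacity $C$ and a set $N=\{1,\dots,n\}$ of items with positive integer profits $p_j$ and weights $w_j$. The goal is a most profitable set of items that fits the capacity. The Linear Programming (LP) relaxation of KP can be solved in $O(n)$ time [3].

In the *Knapsack Problem with Setups* (KPS), the items are partitioned into classes $K_i$, $i\in I=\{1,\dots,m\}$. Using class $i$ costs $f_i\ge0$ and occupies $s_i\ge0$ units of capacity. We write $z^*(C)$ for the optimal value.

The natural relaxation of KPS, called LP1, was studied by Akinc [2] without setup capacities and by Yang and Bulfin [26] in general. Furini, Monaci and Traversi [12, Theorem 3] proved that it can be solved in $O(n)$ time. They also considered a surrogate relaxation LP2, which can be tighter, and reported that they knew no combinatorial algorithm for it. They further asked for an extension to lower and upper bounds on the weight of each class, noting that these might invalidate their linear-time algorithms. Class bounds were studied for related models in [21, 25], and precedence constraints in [8].

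Linear-time algorithms are known for several neighboring structures. These include multiple-choice constraints [9, 27], a fixed *total* number of constraints [20, 27], nested upper bounds on the weight [10], and parametric problems of bounded treewidth [11]. The situation is harder when there are many large classes, each with its own constraints, because the order in which the items enter the solution then depends on the dual prices. The best general bound we know is due to Cslovjecsek, Eisenbrand, Hunkenschröder, Rohwedder and Weismantel [7]. For fixed $k$ and $d$, they solve LPs with $n$ variables, $k$ linking constraints and $d$ constraints per block in $n\log^{O(kd)}n$ operations.

**Paper Contributions.** The running time in [12, Theorem 3] is optimal, so we enlarge what can be computed within it.

1. We solve LP1 in $O(n)$ time with a fixed number of capacity constraints and a fixed number of side constraints per class, when the side coefficients are bounded integers. Profits, weights, setups and right-hand sides are unrestricted. With one capacity constraint, arbitrary class weight bounds are allowed too (Theorem 1). This answers the question on class bounds for LP1. It also solves both variants of LP2 used in [12], and their intersection with LP1, in linear time once their coefficients are given.
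2. With arbitrary side coefficients, the same LPs are solved in $O(n)$ time after an $O(n\log\log n)$ preprocessing (Theorem 2). For variables with finite bounds, this replaces the polylogarithmic factor in the sequential running time of [7] by $\log\log n$.
3. For fixed $\varepsilon>0$ and every KPS instance, we compute in $O(n)$ time a bound $UB_\varepsilon$ with $z^*(C)\le UB_\varepsilon\le z^*((1+\varepsilon)C)$ (Theorem 3).

Throughout, $n_i=|K_i|$, $m\le n$, and the items are not assumed to be sorted. Arithmetic operations and comparisons have unit cost. Hidden constants depend only on the parameters that are declared fixed.

The following instance, *Example 1*, shows why LP1 needs strengthening. Take two classes, each with $\nu\ge4$ items of weight 1 and profit 2. Let $f_i=\nu$, $s_i=0$ and $C=2$. Then LP1 has value 2, although $z^*(C')=0$ for every $C'\le\nu/2$. Thus LP1 does not satisfy the guarantee of Theorem 3 for any constant $\varepsilon$.

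Section 2 presents the models, and Section 3 gives the algorithms that solve them. Section 4 constructs $UB_\varepsilon$, and Section 5 concludes.

## 2. Linear Programming models for KPS

### 2.1. Models LP1 and LP2

Both relaxations have variables $x\in[0,1]^N$ and $y\in[0,1]^I$, and share the objective and capacity constraint

$$\max\Big\{\sum_{j\in N}p_jx_j-\sum_{i\in I}f_iy_i\ :\ \sum_{j\in N}w_jx_j+\sum_{i\in I}s_iy_i\le C\Big\}.$$

LP1 adds $x_j\le y_i$ for $j\in K_i$. LP2 adds instead

$$\sum_{j\in K_i}\overline w_jx_j\le C_i\,y_i\qquad i\in I,\tag{1}$$

where $\overline w_j\ge0$ and $C_i>0$. The variants used in [12] are LP2$_A$, with $\overline w_j=w_j$, and LP2$_B$, with $\overline w_j=1$. There, each $C_i$ is the optimal value of a KP. We regard the $C_i$ as part of the input.

The third relaxation in [12], LP3, has one variable for each feasible subset of a class and is NP-hard to solve.

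### 2.2. Model LP4

We now allow $k$ capacity constraints, so that $w_j$, $s_i$ and $C$ are vectors with $k$ entries. Class $i$ has $d\ge1$ *side constraints*, possibly trivial, with columns $a_j$ and right-hand side $b_i$. It also has a set $E_i$ of at most $d$ *alternatives* to being set up. Alternative $o$ has profit $P_o$ and weight vector $W_o$. Model LP4 is

$$\max\ \sum_{j\in N}p_jx_j-\sum_{i\in I}f_iy_i+\sum_{i\in I}\sum_{o\in E_i}P_o\xi_o\tag{2}$$

$$\sum_{j\in N}w_jx_j+\sum_{i\in I}s_iy_i+\sum_{i\in I}\sum_{o\in E_i}W_o\xi_o\le C\tag{3}$$

$$\sum_{j\in K_i}a_jx_j\le b_iy_i,\qquad 0\le x_j\le y_i\quad(j\in K_i)\qquad i\in I\tag{4}$$

$$y_i+\sum_{o\in E_i}\xi_o=1,\qquad y_i\ge0,\quad\xi_o\ge0\quad(o\in E_i)\qquad i\in I.\tag{5}$$

For $k=1$ we also consider the *weight bounds*

$$L_iy_i\le\sum_{j\in K_i}w_jx_j\le U_iy_i\qquad i\in I.\tag{6}$$

The data may have any sign. The data of each class are integers, or fractions over a common denominator given with the class.

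LP1 is the case where $k=1$, the side constraints are trivial, and $E_i$ contains only the *idle* alternative, of zero profit and weight. Taking $E_i=\emptyset$ forces $y_i=1$. Further alternatives are used in Section 4.

### 2.3. The Lagrangian function

A *local solution* of class $i$ is a choice of its variables that satisfies (4)–(5), and (6) if present. Let $X_i\subseteq[0,1]^{K_i}$ be the set of item vectors allowed when $y_i=1$.

Emptiness of $X_i$ can be tested in $O(n_i)$ time by (T1) below. If $X_i$ and $E_i$ are both empty, LP4 is infeasible. If only $X_i$ is empty, we delete the items, side constraints and weight bounds of the class, and let $y_i$ represent one of its alternatives. We may therefore assume $X_i\ne\emptyset$.

For $\lambda\in\mathbb R^k$, put $r_j(\lambda)=p_j-\lambda\cdot w_j$ and

$$\varphi_i(\lambda)=\max\Big\{\max_{x\in X_i}\sum_{j\in K_i}r_j(\lambda)x_j-f_i-\lambda\cdot s_i,\ \ \max_{o\in E_i}\,(P_o-\lambda\cdot W_o)\Big\}.$$

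If LP4 is feasible, its value is the minimum over $\lambda\ge0$ of the convex function

$$\Phi(\lambda)=\lambda\cdot C+\sum_{i\in I}\varphi_i(\lambda).$$

**Definition 1.** *Choose a local solution for every class, with total profit $\pi$ and total weight $\omega$. The affine function $\pi+\lambda\cdot(C-\omega)$, which is at most $\Phi(\lambda)$, is a* minorant. *For a finite set $G$ of minorants, let $\Phi_G$ be their pointwise maximum. We call $G$ a* certificate *for a closed simplex $\Lambda\subset\mathbb R^k$ if $\min_\Lambda\Phi_G=\min_\Lambda\Phi$.*

Every certificate contains one with at most $k+1$ members. This follows from Helly's theorem, applied to the convex sets $\{\lambda\in\Lambda:\ell(\lambda)<\min_\Lambda\Phi\}$, $\ell\in G$. A certificate of constant size can thus be *thinned* to at most $k+1$ members in constant time.

**Lemma 1.** *For fixed $k$ and $d$, one can construct in $O(n)$ time a simplex $\Lambda_0$ with the following property. Given a thinned certificate for $\Lambda_0$ and its underlying local solutions, one can solve LP4, or detect its infeasibility, in $O(n)$ time.*

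*Proof.* Let $H$ be 2 plus the sum of the absolute values of all numerators and denominators in the input. A vertex of $X_i$ has at most $d+2$ fractional coordinates. By Cramer's rule, $\varphi_i$ is therefore a maximum of affine functions whose coefficients have numerators and denominators bounded by $H^{O(1)}$.

Consider the coordinate hyperplanes and the hyperplanes on which two such functions of the same class agree. They divide the nonnegative orthant into pointed polyhedra, on each of which $\Phi$ is affine. If LP4 is feasible, $\Phi$ attains its minimum over the orthant at a vertex $\lambda^*$ of one of them. By Cramer's rule again, $\sum_h\lambda^*_h<H^c$ for a constant $c=c(k,d)$. Set
$$\Lambda_0=\Big\{\lambda\ge0:\sum_h\lambda_h\le H^c\Big\}.$$

Let $G$ be a certificate for $\Lambda_0$. Since $\Phi_G\le\Phi$, the point $\lambda^*$ minimizes $\Phi_G$ on $\Lambda_0$. It is thus a local, and hence a global, minimizer of $\Phi_G$ on the orthant. LP duality gives

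$$\Phi(\lambda^*)=\max\Big\{\sum_{\ell\in G}\theta_\ell\pi_\ell:\ \sum_{\ell\in G}\theta_\ell\omega_\ell\le C,\ \sum_{\ell\in G}\theta_\ell=1,\ \theta\ge0\Big\}.$$

This LP has constant size, and the corresponding convex combination of local solutions is optimal for LP4. If LP4 is infeasible, so is the small LP. □

## 3. Efficient solution of LP4

We use five known deterministic algorithms. Dimensions are fixed throughout, and signs take values in $\{-,0,+\}$.

- **(T1)** An LP with $\nu$ variables in $[0,1]$ and $O(1)$ further constraints can be solved in $O(\nu)$ time. The algorithm returns primal and dual optima or detects infeasibility [20, 27].
- **(T2)** Fix $\eta>0$. Given $\nu$ hyperplanes in $\mathbb R^e$ with positive masses, one can subdivide an $e$-simplex into $O(1)$ $e$-simplices in $O(\nu)$ time so that the hyperplanes meeting the interior of any one of them have at most an $\eta$ fraction of the total mass [4, 16].
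- **(T3)** Fix $\eta>0$ and $c$. Given $\nu$ points, one can find in $O(\nu)$ time an *$\eta$-net* of $O(1)$ of them. The net meets every subset that has more than $\eta\nu$ points and is defined by a condition on the signs of $c$ affine functions [5].
- **(T4)** The signs of $\nu$ affine functions at an unknown point can be determined in $O(\nu)$ time by asking for the signs of $O(\log(\nu+1))$ adaptively chosen affine functions at that point [19].
- **(T5)** Given $\nu$ distinct points in $\mathbb R^D$, $D\ge2$, and $2\le q\le\sqrt\nu$, one can partition them in $O(\nu\log q)$ time into $O(q)$ groups of size $O(\nu/q)$. Each group is enclosed in a simplex, possibly lower-dimensional or unbounded. For every hyperplane, only $O(q^{1-1/D})$ of these simplices have points strictly on both sides [17].

### 3.1. The search step

Write $\sigma^\circ$ for the relative interior of a simplex $\sigma$. An affine function is *settled* on $\sigma$ if its sign is constant on $\sigma^\circ$. The next lemma is a form of weighted multidimensional search [1, 6, 19] that also produces certificates.

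**Lemma 2.** *Let $\Lambda$ be a simplex of dimension $e\ge1$. Suppose that each of $m'\ge1$ classes has a priority $u_i>0$ and $O(1)$ affine functions, called its* tests. *Using certificates for $O(1)$ simplices of dimension $e-1$ contained in $\Lambda$, and $O(m')$ further time, one can find an $e$-simplex $\sigma\subseteq\Lambda$ and a set $G$ of $O(1)$ minorants such that:*

1. *the union of $G$ with any certificate for $\sigma$ is a certificate for $\Lambda$;*
2. *the classes whose tests are all settled on $\sigma$ have at least half of the total priority.*

*Proof.* Work in the affine hull of $\Lambda$, and ignore the tests that are constant there. Suppose that each class has at most $c$ tests. Give mass $u_i$ to the zero set of each test of class $i$, and apply (T2) with $\eta=1/(2c)$. Every simplex of the subdivision then satisfies property 2.

Compute a thinned certificate for every facet of every simplex of the subdivision, and let $G$ be their union. Choose as $\sigma$ a simplex containing a minimizer of $\Phi_G$ over $\Lambda$.

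Let $v=\min_\Lambda\Phi$. The set $\{\lambda\in\Lambda:\Phi_G(\lambda)<v\}$ is convex and meets no facet. If it is nonempty, it lies in the interior of a single simplex, which must be $\sigma$. Hence $\Phi_G\ge v$ on $\Lambda\setminus\sigma$. Any certificate $G'$ for $\sigma$ satisfies $\Phi_{G'}\ge v$ on $\sigma$, which proves property 1. □

Our algorithms repeat this step on smaller and smaller simplices. When one local solution of a class is known to be optimal on the whole current simplex, we *close* the class. Its contribution is added to a single running affine function, and the class is no longer inspected.

A minorant is stored as its $k+1$ coefficients and a pointer to a linked list of the decisions that produced it. Lists share their common part, so this bookkeeping does not affect the time bounds. Only the final $k+1$ minorants are expanded into explicit solutions, in $O(n)$ time each.

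### 3.2. Solving LP4 with bounded side coefficients

In this subsection all entries of the $a_j$ are integers of absolute value at most a fixed $\Delta\ge1$. *Fixing* an item at a value $\bar x_j$ means substituting $x_j=\bar x_jy_i$ and updating $f_i$, $s_i$, $b_i$, $L_i$ and $U_i$.

Our main lemma says that a constant number of tests suffices to fix half of a class, however large the class is. The proof compares optimal solutions at two values of $\lambda$ along a circuit, as in the proximity argument of Hochbaum and Shanthikumar [13]. The ranks of the items are controlled by a small sample, as in algorithms for ham-sandwich cuts [15].

**Lemma 3.** *Consider a class with $\nu$ free items, where weight bounds are allowed if $k=1$. In $O(\nu+1)$ time one can compute $O(1)$ tests with the following property. Given a simplex $\sigma$ on which they are all settled, one can in $O(\nu+1)$ time either close the class on $\sigma$, or, only if $\nu\ge1$, fix at least $\nu/2$ items without changing $\varphi_i$ on $\sigma$.*

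*Proof.* Define

$$\tau=(2\Delta+1)^d,\qquad\Gamma=d!\,\Delta^d,\qquad\eta=\frac1{16\tau\big((\tau+d)\Gamma+1\big)}.$$

If $\nu<1/\eta$, enumerate the vertices of $X_i$ and the alternatives. They define $O(1)$ affine functions whose maximum is $\varphi_i$. Take their pairwise differences as tests. When these are settled, one function is maximal throughout $\sigma$, and we close the class.

Assume now that $\nu\ge1/\eta$, and put
$$g=\eta\nu+1\le2\eta\nu,\qquad\delta=2g(\tau+d)\Gamma.$$
Until Step 5, we assume that there are no weight bounds.

*Step 1: the tests.* Group the free items into *types* according to their column $a_j$. There are at most $\tau$ types. For each type $T$, apply (T3) with $c=2(k+2)$ to the points $(p_j,w_j,j)$, $j\in T$. Call the items of the resulting $\eta$-net *pivots*. The tests are:

- the differences $r_h-r_{h'}$, for pivots $h,h'$ of the same type;
- the sums $\sum_T\gamma_Tr_{h_T}$, for all integers $\gamma_T\in[-\Gamma,\Gamma]$ and all choices of one pivot $h_T$ per type.

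There are $O(1)$ tests. Suppose that they are all settled on $\sigma$.

*Step 2: pivots have stable ranks.* For each $\lambda$, order each type by non-increasing $r_j(\lambda)$, breaking ties by index. Let $\rho_\lambda(j)\in\{1,\dots,|T|\}$ be the rank of $j$ in its type $T$. For a pivot $h\in T$, define

$$T^+(h)=\{j\in T:\rho_\lambda(j)\le\rho_\lambda(h)\ \ \forall\lambda\in\sigma^\circ\},$$
$$T^-(h)=\{j\in T:\rho_\lambda(j)\ge\rho_\lambda(h)\ \ \forall\lambda\in\sigma^\circ\}.$$

Membership of $j$ in these sets depends only on the sign of $j-h$ and on the signs of $r_j-r_h$ at the vertices of $\sigma$. These are the signs of at most $k+2$ affine functions of $(p_j,w_j,j)$. In particular, the sets can be computed in $O(\nu)$ time.

We claim that, for every real $a$ with $0\le a\le|T|-2g$, there is a pivot $h\in T$ such that

$$a+1\le\rho_\lambda(h)\le a+2g\quad\forall\lambda\in\sigma^\circ,\qquad|T^+(h)|\ge a,\qquad|T^-(h)|\ge|T|-a-2g.\tag{7}$$

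By the first family of tests, the pivots of $T$ appear in the same order $h_1,\dots,h_q$ throughout $\sigma^\circ$. Write $T_t^\pm=T^\pm(h_t)$ and $T_0^+=T_{q+1}^-=\emptyset$. The set $T\setminus(T_t^+\cup T_{t+1}^-)$ contains no pivot, so the net property gives

$$|T_t^+|+|T_{t+1}^-|\ge|T|-\eta\nu\qquad t=0,\dots,q.\tag{8}$$

In particular, $|T_q^+|\ge a+1$. Let $t\ge1$ be the first index with $|T_t^+|\ge a+1$. Then $|T_{t-1}^+|<a+1$, and (8) yields $|T_t^-|>|T|-a-g$. For every $\lambda\in\sigma^\circ$,

$$a+1\le|T_t^+|\le\rho_\lambda(h_t)\le|T|-|T_t^-|+1<a+g+1\le a+2g.$$

Thus $h_t$ satisfies (7).

*Step 3: optimal solutions have stable totals.* The side constraints depend only on the totals $v_T=\sum_{j\in T}x_j$. The feasible totals are given by $0\le v_T\le|T|$ and $Bv\le b_i$, where $B$ has one column per type. For given $v$ and $\lambda$, an optimal item vector is the greedy one,

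$$x_j=\min\{1,\max\{0,\ v_T-\rho_\lambda(j)+1\}\}\qquad j\in T.\tag{9}$$

Let $V_\lambda(v)=\sum_jr_j(\lambda)x_j$ be its value. Choose $\lambda\in\sigma^\circ$ and compute optimal totals $v$ at $\lambda$ by (T1). We claim that every $\lambda'\in\sigma^\circ$ has optimal totals $v'$ with

$$\|v'-v\|_\infty\le\delta.\tag{10}$$

Take optimal totals $v'$ at $\lambda'$ that minimize $\|v'-v\|_1$, and suppose that (10) fails. Append the slacks of the side constraints to $v$ and $v'$. Their difference then lies in the kernel of $[B\mid\mathrm{Id}]$.

Recall that a *circuit* is a nonzero kernel vector of minimal support. The difference is a positive combination of at most $\tau+d$ circuits, each agreeing with it in sign on the support of the circuit. By Cramer's rule, these circuits can be scaled to have integer entries of absolute value at most $\Gamma$. Since (10) fails, one of them, say $\gamma$, has a coefficient larger than $2g$.

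The type coordinates of $\gamma$ are not all zero, because the slack columns are independent. Whenever $\gamma_T\ne0$, we have $|v'_T-v_T|>2g$. For each such $T$, apply (7) with $a=\min\{v_T,v'_T\}$. We obtain a pivot $h_T$ whose ranks at both $\lambda$ and $\lambda'$ lie between $\min\{v_T,v'_T\}+1$ and $\max\{v_T,v'_T\}$. The function $\ell=\sum_T\gamma_Tr_{h_T}$ is one of the tests.

For small $\theta>0$, both $v+\theta\gamma$ and $v'-\theta\gamma$ are feasible, since each of their coordinates, slacks included, lies between those of $v$ and $v'$. Slightly increasing the smaller of $v_T,v'_T$ adds part of an item ranked no later than $h_T$. Slightly decreasing the larger one removes part of an item ranked no earlier than $h_T$. Therefore

$$V_\lambda(v+\theta\gamma)\ge V_\lambda(v)+\theta\ell(\lambda),\qquad V_{\lambda'}(v'-\theta\gamma)\ge V_{\lambda'}(v')-\theta\ell(\lambda').$$

Optimality of $v$ gives $\ell(\lambda)\le0$. Since $\ell$ is settled, also $\ell(\lambda')\le0$. Hence $v'-\theta\gamma$ is optimal at $\lambda'$ and is closer to $v$. This contradiction proves (10).

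*Step 4: fixing items.* For each type $T$, do the following.

- If $v_T-\delta\ge2g$, take the pivot $h$ of (7) for $a=v_T-\delta-2g$, and fix $T^+(h)$ at 1. These items have rank at most $v_T-\delta$ throughout $\sigma^\circ$.
- If $v_T+\delta\le|T|-2g$, take the pivot $h$ of (7) for $a=v_T+\delta$, and fix $T^-(h)$ at 0. These items have rank at least $v_T+\delta+1$ throughout $\sigma^\circ$.

By (9) and (10), every $\lambda'\in\sigma^\circ$ has an optimal item vector that agrees with all these fixings. So $\varphi_i$ is unchanged on $\sigma^\circ$, and by continuity on $\sigma$.

At least $v_T-\delta-2g$ items of $T$ are fixed at 1, and at least $|T|-v_T-\delta-2g$ are fixed at 0. These bounds are trivial when the corresponding rule does not apply. The number of items left free is therefore at most

$$\tau(2\delta+4g)=4\tau g\big((\tau+d)\Gamma+1\big)\le\nu/2.$$

*Step 5: weight bounds.* Let $k=1$, and let $X\supseteq X_i$ be the polytope obtained by omitting the weight bounds. Intersect $[L_i,U_i]$ with the range of $w\cdot x$ over $X$, obtaining a nonempty interval $[L,U]$.

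Solve $\max\{p\cdot x:x\in X,\ w\cdot x=U\}$ by (T1). This gives a solution $x^U$ and a multiplier $\lambda_U$ such that $x^U$ maximizes $r(\lambda_U)\cdot x$ over $X$.

If $\lambda\le\lambda_U$, then $x^U$ is optimal over $X_i$, because it maximizes both terms of
$$r(\lambda)\cdot x=r(\lambda_U)\cdot x+(\lambda_U-\lambda)\,w\cdot x.$$
If $\lambda>\lambda_U$, every maximizer $x$ over $X$ satisfies $w\cdot x\le U$. Indeed, adding the optimality inequalities for $x$ and $x^U$ gives $(\lambda-\lambda_U)(w\cdot x-U)\le0$.

Define $x^L$ and $\lambda_L$ in the same way. Then $x^L$ is optimal over $X_i$ for $\lambda\ge\lambda_L$, and every maximizer over $X$ satisfies $w\cdot x\ge L$ for $\lambda<\lambda_L$.

Use the tests of Step 1 together with $\lambda-\lambda_U$ and $\lambda-\lambda_L$. If $\lambda\le\lambda_U$ on $\sigma^\circ$, fix all items at $x^U$. Otherwise, if $\lambda\ge\lambda_L$ on $\sigma^\circ$, fix all items at $x^L$. In the remaining case, all maximizers over $X$ satisfy the weight bounds throughout $\sigma^\circ$. The fixings obtained from Steps 2–4 for $X$ are then valid for $X_i$. □

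Figure 1 gives the resulting algorithm.

```
Algorithm Certify(Λ):
  if Λ is a point or every class is closed then
      solve each open class at that point;
      return the resulting minorant;
  for each open class do
      compute the tests of Lemma 3;
      set its priority to 1 + (number of free items);
  obtain σ and G from Lemma 2, calling Certify on each facet
      with a copy of the open classes;
  apply Lemma 3 to each class whose tests are settled on σ;
  return G ∪ Certify(σ), thinned.
```

Figure 1: Computing a certificate when the side coefficients are bounded integers.

**Theorem 1.** *Fix $k$, $d$ and $\Delta$. If all entries of the columns $a_j$ are integers in $[-\Delta,\Delta]$, one can compute an optimal solution of LP4, or detect its infeasibility, in $O(n)$ time. For $k=1$, the same holds with arbitrary weight bounds (6).*

*Proof.* By Lemma 3, the reduced instance has the original Lagrangian function on the current simplex, and hence on all the facets used in Lemma 2. Its local solutions are local solutions of the original instance. By Lemma 2, *Certify* therefore returns a certificate.

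Let $\bar n$ be the total priority of the open classes, and let $T_e(\bar n)$ bound the running time on an $e$-simplex. By (T1), $T_0(\bar n)=O(\bar n+1)$.

A class to which Lemma 3 is applied loses at least a quarter of its priority. Such classes hold at least half of the total. Hence, for $e\ge1$ and $\bar n\ge1$,

$$T_e(\bar n)\le O(1)\cdot T_{e-1}(\bar n)+O(\bar n)+T_e(\lfloor7\bar n/8\rfloor),$$

while $T_e(0)=O(1)$. Induction on $e$ gives $T_k(\bar n)=O(\bar n+1)$. Initially $\bar n\le n+m\le2n$, and Lemma 1 completes the proof. □

### 3.3. Solving LP4 with arbitrary side coefficients

For arbitrary columns $a_j$, the ranks no longer control the solution, and Lemma 3 does not apply. We instead preprocess each class so that it can be evaluated in sublinear time. Weight bounds now count as ordinary side constraints.

Consider a maximization problem that depends on a parameter $z$. An *$(R,Q)$-evaluator* is a deterministic algorithm that returns an optimal solution within time $R$ and learns about $z$ only by asking for the signs of at most $Q$ affine functions. We take $R,Q\ge1$. The output is optimal for every $z$ that gives the same answers.

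Item vectors are returned in compressed form. This consists of the sum $\sum_jx_j(p_j,w_j,a_j)$ and a record from which $x$ can be written down in linear time.

**Lemma 4.** *Fix $k$ and $d$. After $O(n\log\log n)$ total preprocessing of the vectors $(p_j,w_j,a_j)$, every class $i$ has an $(R_i,Q_i)$-evaluator for $\varphi_i$ with $R_iQ_i^k=O(n_i+1)$.*

*Proof.* Let $\nu=n_i$, and let $\mathrm{sl}_h(x)$ be the slack of side constraint $h$ when $y_i=1$. For $t=0,\dots,d$, let $\Pi_t$ be the problem

$$\max\Big\{\sum_jr_j(\lambda)x_j+\sum_{h\le t}\mu_h\,\mathrm{sl}_h(x)\ :\ x\in[0,1]^\nu,\ \ \mathrm{sl}_h(x)\ge0\ \ (h>t)\Big\}$$

with parameter $(\lambda,\mu_1,\dots,\mu_t)$. We construct an evaluator for $\Pi_d$ and then eliminate the multipliers one at a time.

*An evaluator for $\Pi_d$.* An optimal value of $x_j$ is determined by the sign of $p_j-\lambda\cdot w_j-\mu\cdot a_j$. Put
$$D=k+d+2,\qquad q=\big\lceil(\log\nu)^{D(k+1)2^d}\big\rceil.$$
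For $\nu$ below a suitable constant, ask for every sign directly. For larger $\nu$ we have $2\le q\le\sqrt\nu$, and we apply (T5) to the points $(p_j,w_j,a_j,j)$. Intersect each closed simplex with a bounding box of the points, obtaining a polytope with $O(1)$ vertices. Store the sum of the points of each group. This preprocessing takes $O(\nu\log\log\nu)$ time.

The evaluator first uses (T4) to find the sign of $p-\lambda\cdot w-\mu\cdot a$ at every vertex of these polytopes. If the signs at the vertices of a polytope are all nonnegative, its group is set to 1. Otherwise, if they are all nonpositive, the group is set to 0. The remaining groups contain $O(\nu q^{-1/D})$ items, whose signs are found by a second application of (T4). Thus
$$R=O(q+\nu q^{-1/D}),\qquad Q=O(\log\nu).$$

*From $\Pi_t$ to $\Pi_{t-1}$.* We use parametric search [18, 22] to turn an $(R,Q)$-evaluator $\mathcal E$ for $\Pi_t$ into an $(O(RQ),O(Q^2))$-evaluator for $\Pi_{t-1}$. Write the parameter of $\Pi_t$ as $(z,\mu)$, where $\mu=\mu_t$.

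Run $\mathcal E$ at $(z,0)$. If its output has $\mathrm{sl}_t\ge0$, it solves $\Pi_{t-1}$. Otherwise call it $x^-$, and set $\alpha=0$ and $\beta=+\infty$.

We maintain a nonempty interval $(\alpha,\beta)$ whose finite endpoints are affine functions of $z$. We also keep a solution $x^-$ that is optimal at $\mu=\alpha$ and has $\mathrm{sl}_t<0$. If $\beta$ is finite, we keep a solution $x^+$ that is optimal at $\mu=\beta$ and has $\mathrm{sl}_t\ge0$.

Simulate $\mathcal E$ for all $\mu\in(\alpha,\beta)$ at once. A question that does not involve $\mu$ is a question about $z$. Any other question compares $\mu$ with an affine function $\zeta(z)$. Compare $\zeta(z)$ with the two endpoints. If it lies strictly between them, run a fresh copy of $\mathcal E$ at $(z,\zeta(z))$; all questions of this copy are affine in $z$. Replace $(\alpha,x^-)$ if its output has $\mathrm{sl}_t<0$, and replace $(\beta,x^+)$ otherwise. In all cases, the pending question now has a single answer on $(\alpha,\beta)$.

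The simulation ends with a solution $x^0$ that is optimal on the final interval, and hence at its finite endpoints. If $\mathrm{sl}_t(x^0)\ge0$, take the convex combination of $x^0$ and $x^-$ with $\mathrm{sl}_t=0$.

If $\mathrm{sl}_t(x^0)<0$, then $\beta$ is finite. Otherwise the optimal value would tend to $-\infty$ as $\mu\to\infty$, contradicting $X_i\ne\emptyset$. In this case, take the convex combination of $x^0$ and $x^+$ with $\mathrm{sl}_t=0$.

Either combination is optimal for $\Pi_t$ at some $\mu\ge0$ and has zero slack in constraint $t$. It is therefore optimal for $\Pi_{t-1}$. We used at most $Q+2$ runs of $\mathcal E$ and $O(Q)$ further questions.

After $d$ eliminations, the output is a convex combination of at most $2^d$ compressed vectors. At most $d$ more questions compare it with the alternatives. For large $\nu$ we obtain

$$R_iQ_i^k=O\Big((q+\nu q^{-1/D})(\log\nu)^{(k+1)2^d}\Big)=O(\nu),$$

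and for bounded $\nu$ both $R_i$ and $Q_i$ are constant. □

**Theorem 2.** *Fix $k$ and $d$. For arbitrary side coefficients, one can compute an optimal solution of LP4, or detect its infeasibility, in $O(n\log\log n)$ time. All but $O(n)$ of this time is preprocessing that depends only on the classes and the vectors $(p_j,w_j,a_j)$.*

*Proof.* We show by induction on $e$ that a certificate for an $e$-simplex can be computed in time $O(1+\sum_iR_iQ_i^e)$, where the sum runs over the open classes. For $e=0$, run their evaluators at the given point.

For $e\ge1$, start the evaluator of each open class and pause it at its first question. Apply Lemma 2 repeatedly. The only test of class $i$ is its pending question, and its priority is $u_i=R_iQ_i^{e-1}$. Certificates for the facets are computed recursively, with fresh evaluators for the open classes.

Whenever a question is settled on the new simplex, we answer it and run that evaluator to its next question. The successive simplices are nested and have the same dimension, so their relative interiors are nested too. Earlier answers therefore remain valid. When an evaluator stops, its output is optimal on the whole current simplex, and we close the class.

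Once all classes are closed, one minorant certifies the last simplex. We go back through the steps, adding each set $G$ and thinning.

By induction, one step costs $O(\sum u_i)$, summed over the classes that are still open. Charge this cost to the classes whose question was answered. By Lemma 2, each of them pays $O(u_i)$. Class $i$ pays at most $Q_i$ times, and its own evaluator takes at most $R_i$ time. This proves the inductive claim.

For $e=k$ the total is $O(n)$ by Lemma 4, and Lemma 1 completes the proof. □

Variables with finite bounds can be rescaled to $[0,1]$, and an equation is a pair of inequalities. Taking $E_i=\emptyset$, Theorem 2 therefore covers every LP with integer data, finite variable bounds, a fixed number of linking constraints and a fixed number of constraints per block.

### 3.4. Solving LP2 and the models with class bounds

**Corollary 1.** *Given the coefficients $C_i$, each of the following can be solved in $O(n)$ time:*

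1. *LP2$_A$ and LP2$_B$;*
2. *LP1 together with the constraints (1) of both variants and with lower and upper bounds on the weight and on the number of items of each used class.*

*For arbitrary nonnegative integer surrogate weights, LP2 can be solved in $O(n\log\log n)$ time.*

*Proof.* The second model is LP4 with $k=1$, $d=2$, $\Delta=1$ and weight bounds (6).

In LP2 we may take $y_i=\sum_{j\in K_i}\overline w_jx_j/C_i$, because $f_i,s_i\ge0$. As in [12], substitution gives profits $\widetilde p_j=p_j-f_i\overline w_j/C_i$ and weights $\widetilde w_j=w_j+s_i\overline w_j/C_i$. The bound $y_i\le1$, which the algorithm of [12] drops, becomes $\sum_{j\in K_i}\overline w_jx_j\le C_i$.

The result is LP4 with zero setups and $E_i=\emptyset$, so Theorem 2 applies. For LP2$_B$, the side coefficients equal 1. For LP2$_A$, the side constraint is the weight bound $\sum_{j\in K_i}\widetilde w_jx_j\le C_i+s_i$. Theorem 1 covers both cases. □

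After this substitution, LP2$_A$ alone can also be solved by the method of [10].

## 4. Upper bounds close to the integer optimum

We return to KPS with its single capacity. Unless P = NP, no polynomial-time upper bound lies within a constant factor of $z^*(C)$ on all instances. For one class with $p_j=w_j$, $f_1=C-1$ and $s_1=0$, deciding whether $z^*(C)>0$ is Subset Sum (see [23] for the inapproximability of KPS). We therefore measure the error in the capacity, as in dual approximation [14].

Even LP3 has a constant error in this sense. Take two classes with zero setups, each containing one item of profit 1 and weight 3, and let $C=5$. Then LP3 has value $5/3$, while $z^*(C')=1$ for $5\le C'<6$.

We remove this error by adding capacity constraints that count the heavily used classes. The final rounding along an edge of a polytope follows Ravi and Goemans [24].

**Theorem 3.** *Fix $\varepsilon>0$. For every KPS instance, one can compute in $O(n)$ time a number $UB_\varepsilon$ such that*
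$$z^*(C)\le UB_\varepsilon\le z^*((1+\varepsilon)C).$$

*Proof.* Choose an integer $q\ge5/\varepsilon$ and put $\kappa=C/q^2$. A *pattern* $S\subseteq K_i$ has profit $P_S=\sum_{j\in S}p_j-f_i$ and weight $W_S=\sum_{j\in S}w_j+s_i$. A pattern with $W_S\le C$ is *light* if $W_S\le q\kappa$. Otherwise it is *heavy*, and its *level* is $\lfloor W_S/\kappa\rfloor\in\{q,\dots,q^2\}$.

All prefixes below refer to the order of non-increasing $p_j/w_j$. They are found in linear time by weighted selection [3].

*Light patterns.* Suppose that $s_i\le q\kappa$. Among the items of class $i$ with $w_j\le q\kappa$, let $K_i'$ be the shortest prefix of total weight at least $q\kappa$, or all of these items if there is no such prefix. Every pattern contained in $K_i'$ has weight at most $3q\kappa$. By the greedy rule for the continuous KP, every light pattern can be replaced by a fractional selection from $K_i'$ with no larger weight and no smaller profit.

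If $s_i>q\kappa$, the class has no light pattern. We then put $K_i'=\emptyset$ and impose $y_i=0$, using the side constraint $0\le-y_i$.

*Heavy patterns.* For each class $i$ and level $l$ with $s_i\le(l+1)\kappa$, we compute a pattern $S_{il}\subseteq K_i$ such that

$$W_{S_{il}}\le(l+2)\kappa,\qquad P_{S_{il}}\ge P_S\ \text{ for all }S\subseteq K_i\text{ with }W_S\le(l+1)\kappa.\tag{11}$$

Ignore the items heavier than $(l+1)\kappa$. Call a remaining item *large* if $w_j>\kappa/2$, and *small* otherwise. A pattern $S$ as in (11) has at most $h=2(q^2+1)$ large items. Group the large items into $O(1)$ weight intervals of length $\kappa/(2h)$.

Enumerate the number of items to take from each group, with at most $h$ in total, and take the most profitable ones. Discard the candidate if its weight, setup included, exceeds $(l+2)\kappa$. Otherwise add the longest prefix of small items that respects this limit. Let $S_{il}$ be the most profitable candidate. This takes $O(n_i)$ time.

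To verify (11), consider the candidate with the same group counts as $S$. Its large items have at least the profit of those of $S$, and weigh at most $\kappa/2$ more. The room left for small items thus exceeds their weight in $S$ by at least $\kappa/2$. Hence the chosen prefix either contains all small items or weighs at least as much as those of $S$. In both cases it has at least their profit.

*The bound.* Let $c=(c_q,\dots,c_{q^2})$ be a vector of nonnegative integers with $\sum_ll\,c_l\le q^2$. Define an instance LP$(c)$ of LP4 as follows. Class $i$ has the items $K_i'$, the idle alternative, and an alternative $\xi_{il}$ of profit $P_{S_{il}}$ for each pattern $S_{il}$. The capacity constraints are

$$\sum_{i\in I}\Big(s_iy_i+\sum_{j\in K_i'}w_jx_j\Big)\le C-\kappa\sum_ll\,c_l,\tag{12}$$

$$\sum_{i\in I}\xi_{il}\le c_l\qquad l=q,\dots,q^2.\tag{13}$$

Each LP$(c)$ is feasible, since all classes may be idle. Let $UB_\varepsilon$ be the largest of their optimal values. There are $O(1)$ vectors $c$, so Theorem 1 computes $UB_\varepsilon$ in $O(n)$ time.

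*First inequality.* Take an optimal KPS solution, and let $c_l$ count its heavy patterns of level $l$. These patterns weigh at least $\kappa\sum_ll\,c_l$ in total. So $c$ is admissible, and the light patterns satisfy (12). Replace each heavy pattern by the corresponding alternative and each light pattern by its fractional selection. By (11), this solution of LP$(c)$ has value at least $z^*(C)$.

*Second inequality.* Fix $c$, and build a network with a sink, one node per level, and one node of unit supply per class. Class $i$ has:

- an arc to the sink for its idle alternative;
- an arc to the sink for each pattern contained in $K_i'$, if $s_i\le q\kappa$;
- an arc to level $l$ for each pattern $S_{il}$.

Level $l$ has an arc to the sink with capacity $c_l$. Let $F$ be the polytope of feasible flows, which is integral. A cube is the convex hull of its 0–1 points, so LP$(c)$ is equivalent to maximizing profit over $F$ subject to the single inequality (12).

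Some optimal solution is therefore a vertex of $F$ or lies on an edge of $F$. The endpoints of an edge differ along one simple undirected cycle. Only the arcs from classes to the sink contribute to (12). Their coefficients lie in $[0,3q\kappa]$, and their flows at a vertex are 0 or 1. The cycle has either no arc at the sink, or two such arcs whose flows change in opposite directions. Hence the left-hand sides of (12) at the two endpoints differ by at most $3q\kappa$.

At least one endpoint satisfies (12), and at least one has profit no smaller than the value of LP$(c)$. So there is an integral flow with at least that profit which violates (12) by at most $3q\kappa$. This flow selects at most one pattern per class. Since $\sum_lc_l\le q$, the total weight of these patterns is at most

$$\Big(C-\kappa\sum_ll\,c_l+3q\kappa\Big)+\kappa\sum_l(l+2)c_l\le C+5q\kappa\le(1+\varepsilon)C.$$

Thus every LP$(c)$ has value at most $z^*((1+\varepsilon)C)$. □

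## 5. Conclusions

The linear running time known for LP1 persists with a fixed number of capacity constraints and a fixed number of side constraints per class with bounded integer coefficients. With one capacity constraint, it also persists under arbitrary class weight bounds. For fixed $\varepsilon$, linear time suffices for an upper bound that is no larger than the integer optimum at capacity $(1+\varepsilon)C$. These results are asymptotic. The constants grow quickly with $k$, $d$, $\Delta$ and $1/\varepsilon$, and we make no claim about practical performance or about the bit length of intermediate numbers.

**Future lines of research.** We do not know whether the factor $\log\log n$ in Theorem 2 can be removed, even for LP2 with arbitrary surrogate weights. It comes only from the partitions built in Lemma 4. It would also be useful to have a version of Lemma 3 with small constants for a single cardinality constraint, suitable for branch-and-bound codes.
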